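# Honest Inference After Model Averaging: Exactly Half of the Oracle Gain in Normal Regression With a Random Predictor and Many Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parsimonious model averaging has an oracle property, but the intervals that this property suggests are not uniformly valid. We determine how much of the oracle's gain over the full model is compatible with uniform validity. The setting is linear regression with one random predictor of interest, whose mean is linear in $p_n$ fixed controls, with independent homoscedastic normal errors and $p_n/n\to\kappa\in(0,1)$. We construct confidence limits that are asymptotically valid uniformly over all parameters, for arbitrary data-dependent candidate models and weights. Suppose that a small candidate model approximates the means of both the response and the predictor well enough. With suitable weights, the limits then have the precision of a normal estimator whose variance is the midpoint of the oracle and full-model variances. No uniformly valid confidence set of the same level has greater local power. We also find the exact maximin power and the optimal weight under misspecification. For nonrandom candidates and a bounded signal-to-noise ratio in the predictor, we give an estimator and an interval that asymptotically dominate those of the full model. The constructions extend to sub-Gaussian errors when the leverages are asymptotically equal.

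**Keywords:** Frequentist model averaging; Many controls; Oracle property; Parsimony; Power envelope; Uniform inference.

## 1. Introduction

Frequentist model averaging has a well-developed theory as a method of prediction (Hansen 2007; Peng, Li, and Yang 2025). Whether it can improve inference is less clear. The intervals of Hjort and Claeskens (2003) are essentially those of the full model (Kabaila and Leeb 2006), and those of Zhang and Liu (2019) are justified at fixed parameter values. Zhang, Zou, Liang, and Carroll (2020), ZZLC below, introduced parsimonious model averaging (PMA) partly to make inference feasible with a diverging number of parameters. They proved an oracle property, but such properties do not hold uniformly (Leeb and Pötscher 2008).

Call a confidence set *honest* if its asymptotic coverage holds uniformly over all parameter values. How much of the oracle's gain can an honest procedure keep?

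When all predictors are fixed, the answer for one-sided inference is none. With normal errors of known variance, the one-sided full-model test is uniformly most powerful (Lehmann and Romano 2005, Section 3.9). We show that the answer changes when the predictor of interest has its own normal linear regression on the other predictors, called controls, and $p_n/n\to\kappa\in(0,1)$. Jointly normal predictors are an example.

Put $\Delta=\kappa/(1-\kappa)$. In suitable units, an oracle who knows the few controls that enter the two regressions has variance $1$, and the full model has variance $1+\Delta$. Our results concern four issues.

(a) (*Uniform validity*) We construct honest limits around a model averaging estimator. Their validity requires no sparsity and no bound on the coefficients. The candidate models need not be nested, and both they and their weights may depend on the data in any way.

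(b) (*Half of the oracle gain*) If some candidate has squared bias and penalized size $o(n^{1/2})$ in both regressions, our limits attain the variance $1+\Delta/2$. No honest procedure improves on this, at any sequence of parameters. The optimal limits give weight one half to the full model.

(c) (*Misspecification*) When the squared bias is of order $n^{1/2}$, we obtain the exact maximin power. It is attained by the same construction with a smaller weight on the candidates. Parsimony of the response equation alone guarantees no gain.

(d) (*Dominance*) For nonrandom candidates and a bounded signal-to-noise ratio in the predictor, a second average is asymptotically at least as concentrated as the full-model estimator at every parameter. Under the condition in (b), it recovers about 66% of the oracle's variance reduction. The full-model interval is dominated too.

Earlier ways of shortening the full-model interval restrict the parameters. Belloni, Chernozhukov, and Hansen (2014) attain the oracle variance under approximate sparsity. Li and Müller (2021) and Armstrong, Kolesár, and Kwon (2020) use a known bound on the effect of the controls, and Ketz and McCloskey (2021) use known signs. Without such restrictions, Sengupta and Janson (2024) use sparsity to bring a two-sided test close to the power of the one-sided full-model test. Our limits exceed that power. Closest in motivation are Kolesár, Müller, and Roelsgaard (2023), who weigh the efficiency of sparse methods against the robustness of the full model and test sparsity by comparing the two fits. To our knowledge, the exact bound in (b) and (c) and the dominance in (d) are new.

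Several ingredients are borrowed. Writing a covariance as a difference of variances goes back to Pitman (1939). The known sign of the bias of a residual variance is exploited by Stein (1964) and Liu, Mukherjee, and Robins (2020). Our lower bound follows the least favorable pair approach of Cai and Low (2004) and Armstrong and Kolesár (2018). Part (d) applies Stein's truncation to two variances and shortens the interval in the spirit of Cohen (1972). Brown (1990) and Spiess (2017) improved on least squares for a single coefficient under additional knowledge of the design distribution, such as exogeneity of the predictor.

Section 2 describes the method and states the theorems. Section 3 evaluates the gains, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Estimation and Main Results

We observe the $n$-vectors

$$
\mathbf y=\mathbf x\beta+\mathbf Z\boldsymbol\gamma+\boldsymbol\epsilon,\qquad 
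\mathbf x=\mathbf Z\boldsymbol\delta+\boldsymbol\eta, \tag{1}
$$

and the scalar $\beta$ is of interest. The errors have mean zero, with $\operatorname{var}(\epsilon_i)=\sigma^2>0$ and $\operatorname{var}(\eta_i)=\tau^2>0$. The parameter $\vartheta=(\beta,\boldsymbol\gamma,\boldsymbol\delta,\sigma,\tau)$ is unrestricted.

Let $\mathbf P$ be the projection onto the column space of $\mathbf Z$, and put

$$
\mathbf M=\mathbf I-\mathbf P,\qquad m=n-p_n,\qquad \Delta_n=p_n/m,\qquad c=\sigma/\tau .
$$

Fix $\alpha\in(0,1/2)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. Limits are taken as $n\to\infty$ along arbitrary sequences of parameters.

**Condition (C.1).** The $n\times p_n$ matrix $\mathbf Z$ is nonrandom with full column rank, and $p_n/n\to\kappa\in(0,1)$.

**Condition (C.2).** The $2n$ errors are independent. For a constant $C_0$, each standardized error $\zeta$ satisfies $Ee^{s\zeta}\le e^{C_0s^2/2}$ for all real $s$. Either all errors are normal, or $n^{-1}\sum_i(P_{ii}-p_n/n)^2\to0$.

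For normal errors, (C.2) places no restriction on $\mathbf Z$. The *oracle* regresses $\mathbf y$ on $\mathbf x$ and a known set of $o(n)$ controls containing the supports of $\boldsymbol\gamma$ and $\boldsymbol\delta$, when such a set exists. Its asymptotic variance is $c^2/n$, and that of the full model is $(1+\Delta)c^2/n$.

### 2.1. Candidate Models, Weights, and Confidence Limits

For a set $S$ of controls, let $\mathbf M_S$ be the projection onto the orthogonal complement of their span. The $j$th of $q_n$ candidate models contains $\mathbf x$ and a set $S_j$ of $v_j$ controls. We abbreviate a subscript $S_j$ to $j$. Define

$$
\widehat\beta_F=\frac{\mathbf x^{\mathrm T}\mathbf M\mathbf y}{\mathbf x^{\mathrm T}\mathbf M\mathbf x},\qquad
\widehat\beta_j=\frac{\mathbf x^{\mathrm T}\mathbf M_j\mathbf y}{\mathbf x^{\mathrm T}\mathbf M_j\mathbf x},\qquad
\mathbf r=\mathbf y-\mathbf x\widehat\beta_F,
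$$

and put $\widehat\sigma^2=\|\mathbf M\mathbf r\|^2/m$, $\widehat\tau^2=\|\mathbf M\mathbf x\|^2/m$, and $\widehat c=\widehat\sigma/\widehat\tau$. Statistics may be defined arbitrarily when a denominator vanishes, an event whose probability tends to zero.

The penalized lack of fit of model $j$ in the two equations is

$$
\rho_j=\frac1{2n}\left(\frac{\|\mathbf M_j\mathbf r\|^2}{\widehat\sigma^2}+\frac{\|\mathbf M_j\mathbf x\|^2}{\widehat\tau^2}\right)+\frac{\phi_nv_j}{n}-1. \tag{2}
$$

**Condition (C.3).** $\phi_n/\log n\to\infty$ and $\phi_n/n^{1/2}\to0$.

For $\mathbf w$ in the unit simplex, let $\rho(\mathbf w)=\sum_jw_j\rho_j$. For a fixed $\omega\in[0,1]$, we average the candidates with the full model:

$$
\widehat\beta(\omega,\mathbf w)=\widehat\beta_F+\omega\sum_jw_jk_j(\widehat\beta_j-\widehat\beta_F),\qquad 
k_j=\frac{\|\mathbf M_j\mathbf x\|^2}{n\widehat\tau^2}. \tag{3}
$$

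The factor $k_j$ is close to one for a small model that fits $\mathbf x$. The lower and upper confidence limits are

$$
L,\ U=\widehat\beta(\omega,\mathbf w)\mp\widehat c\left[\omega\rho(\mathbf w)+z_\alpha\{V_n(\omega)/n\}^{1/2}\right], \tag{4}
$$

where

$$
V_n(\omega)=1+\{(1-\omega)^2+\omega^2\}\Delta_n .
$$

Write $V(\omega)$ for the limit of $V_n(\omega)$. The choice $\omega=0$ gives the full-model limits.

To explain (4), define the squared bias

$$
B_S=\frac12\left(\frac{\|\mathbf M_S\mathbf Z\boldsymbol\gamma\|^2}{\sigma^2}+\frac{\|\mathbf M_S\mathbf Z\boldsymbol\delta\|^2}{\tau^2}\right).
$$

Omitted controls contribute the bias term $(\mathbf Z\boldsymbol\delta)^{\mathrm T}\mathbf M_j\mathbf Z\boldsymbol\gamma/(n\tau^2)$, which is at most $cB_j/n$ in absolute value. The statistic $\rho_j$ estimates $(B_j+\phi_nv_j)/n$, so (4) includes an estimated allowance for bias. The term $\omega^2\Delta_n$ accounts for the noise in this allowance. The allowance can be negative, and $[L,U]$ is empty if $L>U$.

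To make the interval short, we choose weights satisfying

$$
\rho(\widehat{\mathbf w})\le\min_j\rho_j+o_p(n^{-1/2}). \tag{5}
$$

Any minimizer qualifies. So do the weights $\widehat w_j\propto\exp(-n\rho_j)$ when $\log q_n=o_p(n^{1/2})$, since they exceed the minimum by at most $n^{-1}\log q_n$.

### 2.2. Uniform Validity for Arbitrary Candidates and Weights

Put

$$
\mathbf u_\pm=\frac1{\sqrt2}\left(\frac{\mathbf r}{\widehat\sigma}\pm\frac{\mathbf x}{\widehat\tau}\right),\qquad 
g_S^\pm=\frac{\|\mathbf M_S\mathbf u_\pm\|^2+\phi_n|S|-n}{2n}.
$$

Expanding the squares gives

$$
g_j^++g_j^-=\rho_j,\qquad \widehat c\,(g_j^+-g_j^-)=k_j(\widehat\beta_j-\widehat\beta_F). \tag{6}
$$

The next lemma shows that, to first order, these statistics have the same noise in every model. Let $G_0,G_+,G_-$ be independent centered normal variables with variances $1,\Delta/2,\Delta/2$.

**Lemma 1.** *Under Conditions (C.1)–(C.3), $\widehat c/c\to1$ in probability. There are random variables $(G_{n0},G_{n+},G_{n-})\xrightarrow{d}(G_0,G_+,G_-)$ and $d_S^\pm\ge0$ such that*

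$$
\sqrt n(\widehat\beta_F-\beta)/c=G_{n0}+G_{n+}-G_{n-}+o_p(1), \tag{7}
$$

$$
\sqrt n\,g_S^\pm=-G_{n\pm}+d_S^\pm+o_p(1)(1+d_S^\pm), \tag{8}
$$

$$
d_S^++d_S^-=\{1+o_p(1)\}(B_S+\phi_n|S|)/\sqrt n. \tag{9}
$$

*The $o_p(1)$ terms are uniform over all $2^{p_n}$ sets $S$.*

**Theorem 1 (Uniform validity).** *Assume Conditions (C.1)–(C.3) and fix $\omega\in[0,1]$. For arbitrary data-dependent candidate models and weights,*

$$
\limsup_n\sup_\vartheta\Pr\nolimits_\vartheta(L>\beta)\le\alpha,\qquad 
\limsup_n\sup_\vartheta\Pr\nolimits_\vartheta(U<\beta)\le\alpha .
$$

Thus $[L,U]$ is honest at level $1-2\alpha$. The theorem covers PMA weights and candidates taken from an adaptive LASSO path computed on the same data, as in the implementation of ZZLC, provided that $\mathbf x$ is kept in every model.

### 2.3. Asymptotic Distribution When Some Candidate Is Nearly Correct

Let

$$
\xi_n=\min_j(B_j+\phi_nv_j),
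$$

which is random if the candidates are.

**Theorem 2 (Asymptotic distribution and power).** *Assume Conditions (C.1)–(C.3), fix $\omega\in[0,1]$, and use weights satisfying (5).*

*(i) If $\xi_n=o_p(\sqrt n)$, then*

$$
\sqrt n\{\widehat\beta(\omega,\widehat{\mathbf w})-\beta\}/c\xrightarrow{d}\mathrm{Normal}\{0,\ 1+(1-\omega)^2\Delta\},
$$

*and each of $\sqrt n(\beta-L)/c$ and $\sqrt n(U-\beta)/c$ converges in distribution to $\mathrm{Normal}\{z_\alpha V(\omega)^{1/2},V(\omega)\}$.*

*(ii) If $\xi_n\le\{b+o_p(1)\}\sqrt n$ for a constant $b\ge0$, then for every $t>0$,*

$$
\liminf_n\Pr\left(L>\beta-\frac{ct}{\sqrt n}\right)\ge\Phi\left\{\frac{t-2\omega b}{V(\omega)^{1/2}}-z_\alpha\right\}. \tag{10}
$$

*The same bound holds for $\Pr(U<\beta+ct/\sqrt n)$.*

Under (i), each limit behaves like the usual limit based on a normal estimator with variance $V(\omega)c^2/n$. Since

$$
V(0)=V(1)=1+\Delta,\qquad V(1/2)=1+\Delta/2,
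$$

the gain comes from averaging. At $\omega=1$ the estimator has the oracle distribution, but the noise in the bias allowance cancels its whole advantage.

**Remark 1.** If one candidate contains the supports of $\boldsymbol\gamma$ and $\boldsymbol\delta$ and has $s_n$ controls, then $\xi_n\le\phi_ns_n$. Part (i) therefore applies when $s_n=o(\sqrt n/\phi_n)$. The nonzero coefficients may be arbitrarily small.

### 2.4. Asymptotic Optimality Among All Honest Procedures

For a sequence $\vartheta_n=(\beta,\boldsymbol\gamma_n,\boldsymbol\delta_n,\sigma,\tau)$ and $b\ge0$, let $\mathcal N_n(b)$ consist of the parameters with the same $\beta,\sigma,\tau$ and

$$
\frac12\left\{\frac{\|\mathbf Z(\boldsymbol\gamma-\boldsymbol\gamma_n)\|^2}{\sigma^2}+\frac{\|\mathbf Z(\boldsymbol\delta-\boldsymbol\delta_n)\|^2}{\tau^2}\right\}\le b\sqrt n .
$$

In particular, $\mathcal N_n(0)=\{\vartheta_n\}$. For $t>0$, define $b_0=\min(b,\kappa t/2)$ and

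$$
\Psi(t,b)=\left\{\frac{(t-b_0)^2}{1+\Delta/2}+\frac{2b_0^2}{\Delta}\right\}^{1/2},\qquad 
\omega^*=\frac{\kappa t-2b_0}{2\kappa(t-b_0)}. \tag{11}
$$

**Theorem 3 (Exact power envelope).** *Assume Condition (C.1) and independent normal errors. Let $\mathcal C_n$ be any confidence sets with $\limsup_n\sup_\vartheta\Pr_\vartheta(\beta\notin\mathcal C_n)\le\alpha$. Fix $t>0$ and any sequence $\vartheta_n$, and put $\beta_0=\beta-ct/\sqrt n$.*

*(i) For every $b\ge0$,*

$$
\limsup_n\inf_{\vartheta\in\mathcal N_n(b)}\Pr\nolimits_\vartheta(\beta_0\notin\mathcal C_n)\le\Phi\{\Psi(t,b)-z_\alpha\}. \tag{12}
$$

*(ii) Suppose that (C.3) holds, the candidates are nonrandom, and $\xi_n=o(\sqrt n)$ at $\vartheta_n$. Then $\mathcal C_n=[L,\infty)$, with $\omega=\omega^*$ and weights minimizing $\rho(\mathbf w)$, attains the bound (12).*

*(iii) Suppose instead that only $\boldsymbol\delta$ varies in the infimum in (12), subject to $\|\mathbf Z(\boldsymbol\delta-\boldsymbol\delta_n)\|^2\le r_n\tau^2$ with $r_n/\sqrt n\to\infty$. Then the upper bound is $\Phi\{t(1+\Delta)^{-1/2}-z_\alpha\}$, the power of the full model.*

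Replacing $\mathbf x$ by $-\mathbf x$ gives the corresponding statements for upper limits. At $b=0$ we have $\Psi=t(1+\Delta/2)^{-1/2}$ and $\omega^*=1/2$ for every $t$. Theorems 1–3 thus give our main conclusion.

> *In the normal model (1) with $p_n/n\to\kappa\in(0,1)$, the best variance available to an honest confidence limit is asymptotically*
> $$\frac{\sigma^2}{2\tau^2}\left(\frac1n+\frac1{n-p_n}\right).$$
> *One procedure attains it whenever $\xi_n=o_p(\sqrt n)$. A procedure designed for a single parameter value cannot do better, even at that value.*

**Remark 2 (Misspecification).** As $b$ increases from $0$ to $\kappa t/2$, the optimal weight decreases from $1/2$ to $0$, and the envelope decreases to the power of the full model. Hence $\sqrt n$ is the exact order of squared bias at which a guaranteed gain disappears. Part (iii) applies even when $\boldsymbol\gamma_n=\mathbf 0$, so a correct small model for the response alone does not suffice.

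**Remark 3.** The oracle of ZZLC may also drop controls that predict only $\mathbf x$, and so may have variance below $c^2/n$. Since (12) holds at every parameter, none of that further gain is available to an honest procedure.

### 2.5. Dominating the Full Model

The optimal limits can be wider than those of the full model when no candidate fits. We now give a procedure without this drawback. Define

$$
s_\pm=\sqrt n\max\{0,\max_j(-g_j^\pm)\},\qquad 
\widetilde\beta=\widehat\beta_F-\widehat c\,(s_+-s_-)/\sqrt n .
$$

A difference of two maxima lies between the smallest and largest termwise differences. By (6), $\widetilde\beta$ is therefore an average of the form (3) with data-dependent $\omega$ and $\mathbf w$.

For $a>0$ and $s\ge0$, define $\ell(a,s)$ by

$$
\Pr\{|G_0|\le\ell(a,s)\}=\Pr(|G_0+s|\le a).
$$

This function is continuous and strictly decreasing in $s$, with $\ell(a,0)=a$. Let $a_n=z_\alpha(1+\Delta_n)^{1/2}$ and

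$$
\widetilde I=\left[\widetilde\beta\pm\widehat c\,\ell\{a_n,\min(s_+,s_-)\}/\sqrt n\right].
$$

This interval is never longer than the full-model interval $[\widehat\beta_F\pm\widehat c\,a_n/\sqrt n]$.

**Theorem 4 (Dominance).** *Assume Conditions (C.1)–(C.3) and nonrandom candidates. The following hold along every sequence of parameters with $\|\mathbf Z\boldsymbol\delta\|^2=O(n\tau^2)$.*

*(i) $\liminf_n\Pr(\beta\in\widetilde I)\ge1-2\alpha$.*

*(ii) For every $a>0$,*

$$
\liminf_n\Pr(\sqrt n|\widetilde\beta-\beta|\le ca)\ge\lim_n\Pr(\sqrt n|\widehat\beta_F-\beta|\le ca).
$$

*(iii) If also $\xi_n=o(\sqrt n)$, then $\sqrt n(\widetilde\beta-\beta)/c$ has a limit law with mean zero and variance*

$$
1+\left(\frac12-\frac1{2\pi}\right)\Delta .
$$

*The ratio of the length of $\widetilde I$ to that of the full-model interval converges in distribution to a variable that is less than one with probability $1/4$.*

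The procedure does not use the bound on $\|\mathbf Z\boldsymbol\delta\|$, and $\boldsymbol\gamma$ is unrestricted.

### 2.6. Implementation

The method needs only the regressions of $\mathbf y$ and $\mathbf x$ on each candidate set and on all controls. One choice satisfying (C.3) is $\phi_n=\log n\log\log n$. Candidates should be prepared from both equations, for example from unions of active sets along two solution paths. A poor search affects the length of (4) but not its validity.

To limit the cost of poor candidates, one can intersect $[L,U]$ with the full-model interval computed at a level $\alpha_n\to0$. By (7), Theorems 1 and 2 continue to hold. The length is then at most $z_{\alpha_n}/z_\alpha$ times that of the usual interval, and this factor can grow as slowly as desired.

## 3. Numerical Illustration

Table 1 evaluates the limiting formulas when $\xi_n=o(\sqrt n)$. The entries are not simulation results.

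**Table 1.** Asymptotic gains. Variances are relative to the oracle. Power is computed at the alternative where the 5% one-sided full-model test has power 0.50.

| $\kappa$ | Full-model variance | Optimal honest variance | Power of (4), $\omega=1/2$ | Variance of $\widetilde\beta$ |
|---|---|---|---|---|
| 0.25 | 1.33 | 1.17 | 0.55 | 1.11 |
| 0.50 | 2.00 | 1.50 | 0.60 | 1.34 |
| 0.75 | 4.00 | 2.50 | 0.67 | 2.02 |
| 0.90 | 10.00 | 5.50 | 0.72 | 4.07 |

The ratio of the optimal honest variance to the full-model variance is $1-\kappa/2$. For $\kappa$ near one, averaging almost doubles the effective sample size.

## 4. Discussion

The oracle property of a parsimonious estimator has a uniformly valid counterpart. In the normal model (1) with proportionally many controls, exactly half of the oracle's variance reduction can be used for honest one-sided inference, and an equally weighted average attains it.

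The second equation in (1) is a real assumption. The full-model test does not need it, but without some model for $\mathbf x$ no one-sided gain is possible. Our coverage is conditional on $\mathbf Z$ and averaged over $\mathbf x$. If the controls are random and only unconditional coverage is required, the envelope may be higher.

The results are asymptotic, and the penalty in (2) may matter in small samples. Theorem 3 shows that each endpoint of (4) is optimal, but it does not identify the shortest two-sided interval when the tails are not controlled separately. That problem, heteroscedastic errors, and generalized linear models remain to be studied.

## Appendix

### A.1. Proof of Lemma 1

Put $\mathbf e=\boldsymbol\epsilon/\sigma$, $\mathbf h=\boldsymbol\eta/\tau$, $\mathbf a_\pm=(\mathbf e\pm\mathbf h)/\sqrt2$, and $\mathbf K=\mathbf M/m-\mathbf I/n$. Then

$$
\operatorname{tr}\mathbf K=0,\qquad n\operatorname{tr}\mathbf K^2=\Delta_n,\qquad \|\mathbf K\|_{\rm op}=O(n^{-1}),\qquad K_{ii}=(p_n/n-P_{ii})/m .
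$$

Define

$$
G_{n0}=\frac{\mathbf e^{\mathrm T}\mathbf h}{\sqrt n}=\frac{\|\mathbf a_+\|^2-\|\mathbf a_-\|^2}{2\sqrt n},\qquad 
G_{n\pm}=\frac{\sqrt n}2\,\mathbf a_\pm^{\mathrm T}\mathbf K\mathbf a_\pm .
$$

*Step 1: joint normality.* A nonzero combination $t_0G_{n0}+t_+G_{n+}+t_-G_{n-}$ is a quadratic form in $(\mathbf e,\mathbf h)$ with a symmetric matrix $\mathbf A$. After the orthogonal change of variables to $(\mathbf a_+,\mathbf a_-)$, the matrix is block diagonal with blocks $(\pm t_0\mathbf I/\sqrt n+t_\pm\sqrt n\,\mathbf K)/2$. Hence

$$
\operatorname{tr}\mathbf A=0,\qquad \|\mathbf A\|_{\rm op}=O(n^{-1/2}),\qquad 
2\operatorname{tr}\mathbf A^2=t_0^2+(t_+^2+t_-^2)\Delta_n/2 .
$$

For normal errors, diagonalization and Lyapunov's theorem give a centered normal limit with variance $\lim2\operatorname{tr}\mathbf A^2$.

For other errors, the diagonal entries of $\mathbf A$ in the original variables are $\sqrt n(t_++t_-)K_{ii}/4$, each occurring twice. They sum to zero, and their squares sum to $o(1)$ by (C.2). The diagonal part of the form is therefore $o_p(1)$. Deleting it changes $\operatorname{tr}\mathbf A^2$ by $o(1)$ and at most doubles the operator norm.

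We now apply the following case of de Jong (1987, Theorem 5.2). Let $\boldsymbol\zeta$ have independent standardized coordinates with uniformly bounded fourth moments, and let $\mathbf A$ be symmetric with zero diagonal and $\|\mathbf A\|_{\rm op}^2/\operatorname{tr}\mathbf A^2\to0$. Then $\boldsymbol\zeta^{\mathrm T}\mathbf A\boldsymbol\zeta/(2\operatorname{tr}\mathbf A^2)^{1/2}$ is asymptotically standard normal. In both cases the Cramér–Wold device gives the stated joint limit.

*Step 2: the full model.* Let $\mathbf E=[\mathbf e,\mathbf h]$. A quadratic form in the standardized errors has variance at most a constant times the squared Frobenius norm of its matrix. Thus

$$
\mathbf E^{\mathrm T}\mathbf M\mathbf E/m=\mathbf I_2+O_p(n^{-1/2}),\qquad 
\mathbf E^{\mathrm T}\mathbf K\mathbf E=O_p(n^{-1/2}). \tag{A.1}
$$

We have

$$
T:=\frac{\widehat\beta_F-\beta}c=\frac{\mathbf h^{\mathrm T}\mathbf M\mathbf e}{\mathbf h^{\mathrm T}\mathbf M\mathbf h},\qquad 
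\frac{\sqrt n\,\mathbf h^{\mathrm T}\mathbf M\mathbf e}m=G_{n0}+G_{n+}-G_{n-},
$$

which proves (7). Since $\mathbf M\mathbf r=\sigma\mathbf M(\mathbf e-T\mathbf h)$ and $\mathbf M\mathbf x=\tau\mathbf M\mathbf h$, both $\widehat\sigma/\sigma$ and $\widehat\tau/\tau$ are $1+O_p(n^{-1/2})$.

*Step 3: all submodels.* Let $\mathbf D=[\mathbf Z\boldsymbol\gamma/\sigma,\mathbf Z\boldsymbol\delta/\tau]$ and $\boldsymbol\lambda_\pm=(1,\pm1)^{\mathrm T}/\sqrt2$. Then $\mathbf u_\pm=(\mathbf D+\mathbf E)\widehat{\boldsymbol\lambda}_\pm$, where

$$
\widehat{\boldsymbol\lambda}_\pm=\frac1{\sqrt2}\left(\frac\sigma{\widehat\sigma},\ -T\frac\sigma{\widehat\sigma}\pm\frac\tau{\widehat\tau}\right)^{\mathrm T}=\boldsymbol\lambda_\pm+O_p(n^{-1/2}). \tag{A.2}
$$

Define

$$
d_S^\pm=\frac{\|\mathbf M_S\mathbf D\widehat{\boldsymbol\lambda}_\pm\|^2+\phi_n|S|}{2\sqrt n}. \tag{A.3}
$$

The matrix $\mathbf D^{\mathrm T}\mathbf M_S\mathbf D$ is positive semidefinite with trace $2B_S$, and $\sum_\pm\widehat{\boldsymbol\lambda}_\pm\widehat{\boldsymbol\lambda}_\pm^{\mathrm T}=\mathbf I_2+o_p(1)$. This proves (9), uniformly in $S$.

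Fix a sign and write $\widehat{\boldsymbol\mu}=\mathbf D\widehat{\boldsymbol\lambda}_\pm$ and $\widehat{\mathbf a}=\mathbf E\widehat{\boldsymbol\lambda}_\pm$. Because $\mathbf r^{\mathrm T}\mathbf M\mathbf x=0$ and $\mathbf M\mathbf D=\mathbf 0$, we have $\|\mathbf M\widehat{\mathbf a}\|^2=\|\mathbf M\mathbf u_\pm\|^2=m$. By (A.1) and (A.2),

$$
\frac{\|\widehat{\mathbf a}\|^2-n}{2\sqrt n}=-\frac{\sqrt n}2\,\widehat{\mathbf a}^{\mathrm T}\mathbf K\widehat{\mathbf a}=-G_{n\pm}+o_p(1). \tag{A.4}
$$

Let $\mathbf Q_S$ project onto the span of the controls in $S$ and the two columns of $\mathbf D$. This projection is nonrandom and has rank at most $|S|+2$. With an independent standard normal vector $\mathbf g$, Condition (C.2) gives

$$
E\exp\left(\frac{\|\mathbf Q_S\mathbf e\|^2}{4C_0}\right)
=E\exp\left(\frac{\mathbf g^{\mathrm T}\mathbf Q_S\mathbf e}{\sqrt{2C_0}}\right)
\le E\exp\left(\frac{\|\mathbf Q_S\mathbf g\|^2}4\right)\le2^{(|S|+2)/2}.
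$$

There are at most $n^s$ sets of size $s$. By Markov's inequality, the probability that $\|\mathbf Q_S\mathbf e\|^2>12C_0(|S|+1)\log n$ for some $S$ is at most $\sum_{s\ge0}2^{s+1}n^{-2s-3}\to0$. The same holds for $\mathbf h$. Therefore

$$
\chi_S^2:=\|\mathbf Q_S\widehat{\mathbf a}\|^2=O_p(1)(|S|+1)\log n
$$

uniformly in $S$.

The range of $\mathbf Q_S$ contains both $\mathbf M_S\widehat{\boldsymbol\mu}$ and the range of $\mathbf I-\mathbf M_S$. With $\iota_n=(\log n/\phi_n)^{1/2}\to0$, it follows that

$$
\begin{aligned}
\Big|\|\mathbf M_S\mathbf u_\pm\|^2-\|\mathbf M_S\widehat{\boldsymbol\mu}\|^2-\|\widehat{\mathbf a}\|^2\Big|
&\le2\|\mathbf M_S\widehat{\boldsymbol\mu}\|\chi_S+\chi_S^2\\
&\le\iota_n\|\mathbf M_S\widehat{\boldsymbol\mu}\|^2+(1+\iota_n^{-1})\chi_S^2\\
&=O_p(\iota_n)\left(\|\mathbf M_S\widehat{\boldsymbol\mu}\|^2+\phi_n|S|+\phi_n\right),
\end{aligned}
$$

uniformly in $S$. Divide by $2\sqrt n$ and use (A.3), (A.4), and $\phi_n=o(\sqrt n)$ to obtain (8). ∎

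### A.2. Proofs of Theorems 1 and 2

By (4) and (6),

$$
L=\widehat\beta_F-2\omega\widehat c\sum_jw_jg_j^--\widehat c\,z_\alpha\{V_n(\omega)/n\}^{1/2},
$$

$$
U=\widehat\beta_F+2\omega\widehat c\sum_jw_jg_j^++\widehat c\,z_\alpha\{V_n(\omega)/n\}^{1/2}.
$$

Put $d^\pm=\sum_jw_jd_j^\pm\ge0$. Since Lemma 1 is uniform in $S$, it gives, for any random candidates and weights,

$$
\begin{aligned}
\sqrt n(L-\beta)/\widehat c&=W_n^--z_\alpha V(\omega)^{1/2}-2\omega\{1+o_p(1)\}d^-+o_p(1),\\
\sqrt n(U-\beta)/\widehat c&=W_n^++z_\alpha V(\omega)^{1/2}+2\omega\{1+o_p(1)\}d^++o_p(1),
\end{aligned} \tag{A.5}
$$

where

$$
W_n^-=G_{n0}+G_{n+}-(1-2\omega)G_{n-},\qquad W_n^+=G_{n0}+(1-2\omega)G_{n+}-G_{n-}.
$$

Each $W_n^\pm$ has a centered normal limit with variance $1+\{1+(1-2\omega)^2\}\Delta/2=V(\omega)$.

The products $\{1+o_p(1)\}d^\pm$ are nonnegative with probability tending to one. Hence $\Pr(L>\beta)$ and $\Pr(U<\beta)$ have upper limit at most $\alpha$ along every sequence of parameters. Choosing sequences that approach the suprema proves Theorem 1.

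For Theorem 2, let $H_j=d_j^++d_j^-$. By (6) and (8), uniformly in $j$,

$$
\sqrt n\rho_j=-G_{n+}-G_{n-}+H_j+o_p(1)(1+H_j).
$$

The first two terms do not depend on $j$. Thus (5) and (9) imply

$$
\sum_j\widehat w_jH_j\le\{1+o_p(1)\}\min_jH_j+o_p(1)=\{1+o_p(1)\}\xi_n/\sqrt n+o_p(1).
$$

Under the assumption of part (ii), $0\le d^\pm\le b+o_p(1)$. Substitution in (A.5), with $\widehat c/c\to1$, proves (10) and its counterpart for $U$.

Under part (i), $d^\pm=o_p(1)$, so (A.5) gives the limit laws of $L$ and $U$. Their midpoint is $\widehat\beta(\omega,\widehat{\mathbf w})$, whose standardized error converges to $G_0+(1-\omega)(G_+-G_-)$. ∎

### A.3. Proof of Theorem 3

We use a standard consequence of the Neyman–Pearson lemma.

**Lemma 2.** *Let $X_1,\dots,X_{2n}$ be independent centered normal variables, with variances $1$ under $\mathbb P_n$ and $1+\varepsilon_i$ under $\mathbb Q_n$. Suppose that $\max_i|\varepsilon_i|\to0$ and $\sum_i\varepsilon_i^2/2\to\mu^2$, where $\mu>0$. If $\limsup\mathbb Q_n(R_n)\le\alpha$, then $\limsup\mathbb P_n(R_n)\le\Phi(\mu-z_\alpha)$.*

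*Proof.* The log-likelihood ratio is

$$
\Lambda=\log\frac{d\mathbb P_n}{d\mathbb Q_n}=\frac12\sum_i\left\{\log(1+\varepsilon_i)-\frac{\varepsilon_iX_i^2}{1+\varepsilon_i}\right\}.
$$

By Taylor expansion and Lyapunov's theorem, its limit is $\mathrm{Normal}(\mu^2/2,\mu^2)$ under $\mathbb P_n$ and $\mathrm{Normal}(-\mu^2/2,\mu^2)$ under $\mathbb Q_n$. For every $k$,

$$
\mathbb P_n(R_n)-e^k\mathbb Q_n(R_n)\le\mathbb P_n(\Lambda>k)-e^k\mathbb Q_n(\Lambda>k).
$$

Take $k=\mu z_\alpha-\mu^2/2$. ∎

*Reduction.* Using the fixed reference point $\vartheta_n$, transform the data one-to-one into

$$
\mathbf h=(\mathbf x-\mathbf Z\boldsymbol\delta_n)/\tau,\qquad 
\mathbf e=(\mathbf y-\mathbf x\beta-\mathbf Z\boldsymbol\gamma_n)/\sigma .
$$

Express these vectors in an orthonormal basis whose first $p_n$ members span the columns of $\mathbf Z$.

Consider a law under which the pairs $(h_i,e_i)$ are independent normal, with a common positive definite covariance $\boldsymbol\Omega$, arbitrary means for $i\le p_n$, and zero means for $i>p_n$. The vector $\mathbf e-(\Omega_{12}/\Omega_{11})\mathbf h$ is independent of $\mathbf h$ and has its mean in the column space of $\mathbf Z$. Hence this law belongs to model (1), with coefficient of interest

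$$
\beta+c\,\Omega_{12}/\Omega_{11}.
$$

Put $\theta=t/\sqrt n$ and $R_n=\{\beta_0\notin\mathcal C_n\}$. Any mixture $\mathbb Q_n$ of such laws with $\Omega_{12}/\Omega_{11}=-\theta$ satisfies $\limsup\mathbb Q_n(R_n)\le\alpha$, by honesty.

*Part (i).* Write $a_{\pm,i}=(e_i\pm h_i)/\sqrt2$. Define $\mathbb P_n$ by taking $\boldsymbol\Omega=\mathbf I_2$ and giving $\mathbf a_+$ mean zero. Draw the first $p_n$ means of $\mathbf a_-$ independently from $\mathrm{Normal}(0,s)$, where

$$
s=2b_0(1-n^{-1/4})\sqrt n/p_n .
$$

The squared norm of these means is distributed as $s\chi^2_{p_n}$. It is at most $2b\sqrt n$ with probability tending to one, and on that event the parameter lies in $\mathcal N_n(b)$. The infimum in (12) is therefore at most $\mathbb P_n(R_n)+o(1)$.

Next put $f=(t-b_0)/(2+\Delta)>0$ and

$$
\nu_-=1+\frac{2(b_0+f)}{\sqrt n},\qquad 
\nu_+=\nu_-\frac{1-\theta}{1+\theta}=1-\frac{2(1+\Delta)f}{\sqrt n}+O(n^{-1}).
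$$

For large $n$, $0<\nu_+<1$. Define $\mathbb Q_n$ by giving $a_{+,i}$ and $a_{-,i}$ independent errors with variances $\nu_+$ and $\nu_-$. Give $\mathbf a_-$ mean zero, and draw the first $p_n$ means of $\mathbf a_+$ independently from $\mathrm{Normal}(0,1-\nu_+)$. Every component of this mixture has

$$
\Omega_{12}/\Omega_{11}=(\nu_+-\nu_-)/(\nu_++\nu_-)=-\theta .
$$

Under both mixtures, all $2n$ coordinates are independent centered normal variables. Their variances are listed below, where $1+\varepsilon_i$ is the ratio of the variance under $\mathbb Q_n$ to that under $\mathbb P_n$.

| Coordinates | Number | Under $\mathbb P_n$ | Under $\mathbb Q_n$ | $\lim\sqrt n\,\varepsilon_i/2$ |
|---|---|---|---|---|
| $a_{+,i},\ i\le p_n$ | $p_n$ | $1$ | $1$ | $0$ |
| $a_{+,i},\ i>p_n$ | $m$ | $1$ | $\nu_+$ | $-(1+\Delta)f$ |
| $a_{-,i},\ i\le p_n$ | $p_n$ | $1+s$ | $\nu_-$ | $f-b_0/\Delta$ |
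| $a_{-,i},\ i>p_n$ | $m$ | $1$ | $\nu_-$ | $f+b_0$ |

Using $(1-\kappa)(1+\Delta)=1$ and $\kappa/\Delta=1-\kappa$, we obtain

$$
\begin{aligned}
\frac12\sum_i\varepsilon_i^2&\to2\left\{(1+\Delta)f^2+\kappa(f-b_0/\Delta)^2+(1-\kappa)(f+b_0)^2\right\}\\
&=2(2+\Delta)f^2+2b_0^2/\Delta=\Psi(t,b)^2 .
\end{aligned}
$$

After the coordinates are standardized under $\mathbb P_n$, Lemma 2 proves (12).

*Part (ii).* The set $[L,\infty)$ is honest by Theorem 1. Since $B_j^{1/2}$ is a seminorm in $(\boldsymbol\gamma,\boldsymbol\delta)$, every sequence in $\mathcal N_n(b)$ has $\xi_n\le\{b+o(1)\}\sqrt n$. Thus (10) applies to all such sequences.

Put $\psi=(t-b_0)/(1+\Delta/2)$. Definition (11) gives $b_0=\psi(1-2\omega^*)\Delta/2$. Also $\omega^*b=\omega^*b_0$, because either $b=b_0$ or $\omega^*=0$. Consequently,

$$
t-2\omega^*b=(t-b_0)+(1-2\omega^*)b_0=\psi V(\omega^*),\qquad \Psi(t,b)^2=\psi^2V(\omega^*).
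$$

The right sides of (10) and (12) therefore agree.

*Part (iii).* Let $s=r_n/(2p_n)$. Define $\mathbb P_n$ by taking $\boldsymbol\Omega=\mathbf I_2$, giving $\mathbf e$ mean zero, and drawing the first $p_n$ means of $\mathbf h$ independently from $\mathrm{Normal}(0,s)$. Only $\boldsymbol\delta$ varies, and it lies in the required set with probability tending to one.

Define $\mathbb Q_n$ by using the error covariance $\boldsymbol\Omega$ below and drawing the first $p_n$ mean pairs independently from $\mathrm{Normal}(\mathbf 0,\boldsymbol\Gamma)$:

$$
\boldsymbol\Omega=\begin{pmatrix}1&-\theta\\-\theta&1-\theta^2/s\end{pmatrix},\qquad 
\boldsymbol\Gamma=\begin{pmatrix}s&\theta\\\theta&\theta^2/s\end{pmatrix}.
$$

The matrix $\boldsymbol\Gamma$ is positive semidefinite. Since $\theta^2/s=o(n^{-1/2})$, the eigenvalues of $\boldsymbol\Omega$ are $1\pm\theta+o(n^{-1/2})$.

The two mixtures agree on the first $p_n$ pairs, because $\boldsymbol\Omega+\boldsymbol\Gamma=\operatorname{diag}(1+s,1)$. Diagonalizing $\boldsymbol\Omega$ on the remaining $m$ pairs gives $\sum_i\varepsilon_i^2/2\to(1-\kappa)t^2=t^2/(1+\Delta)$. Lemma 2 completes the proof. ∎

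### A.4. Proof of Theorem 4

*Step 1: limit laws.* Let $\bar d_j^\pm$ be the nonrandom quantity obtained from (A.3) by replacing $\widehat{\boldsymbol\lambda}_\pm$ with $\boldsymbol\lambda_\pm$. By (A.2),

$$
\widehat{\boldsymbol\lambda}_\pm=\{1+O_p(n^{-1/2})\}\boldsymbol\lambda_\pm+O_p(n^{-1/2})(0,1)^{\mathrm T}.
$$

Since $\|\mathbf Z\boldsymbol\delta\|/\tau=O(\sqrt n)$, we have, uniformly in $j$,

$$
\|\mathbf M_j\mathbf D\widehat{\boldsymbol\lambda}_\pm\|=\{1+o_p(1)\}\|\mathbf M_j\mathbf D\boldsymbol\lambda_\pm\|+O_p(1).
$$

Squaring and using $u\le n^{-1/4}u^2+n^{1/4}$ gives $d_j^\pm=\bar d_j^\pm+o_p(1)(1+\bar d_j^\pm)$, again uniformly.

It suffices to work along subsequences on which $\min_j\bar d_j^\pm\to b_\pm\in[0,\infty]$. By (8), $s_\pm=\max(G_{n\pm}-b_\pm,0)+o_p(1)$, including when $b_\pm=\infty$. Together with (7), this gives the joint limits

$$
\begin{aligned}
\sqrt n(\widetilde\beta-\beta)/c&\xrightarrow{d}X:=G_0+\min(G_+,b_+)-\min(G_-,b_-),\\
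\min(s_+,s_-)&\xrightarrow{d}S:=\max\{0,\min(G_+-b_+,\,G_--b_-)\}.
\end{aligned} \tag{A.6}
$$

The variable $G_0$ has a density and is independent of $G_\pm$, so the events below have boundaries of probability zero. Parts (i) and (ii) will follow once we show that, for every $a>0$,

$$
\Pr\{|X|\le\ell(a,S)\}\ge\Pr(|G_0+G_+-G_-|\le a). \tag{A.7}
$$

For (i), take $a=z_\alpha(1+\Delta)^{1/2}$. For (ii), use $\ell(a,S)\le a$.

*Step 2: a normal inequality.* Put $F(u,l)=\Pr(|G_0+u|\le l)$, which is even in $u$. We claim that

$$
F\{u,\ell(a,s)\}\ge F(u+s,a)\qquad(u\ge0,\ s>0). \tag{A.8}
$$

Write $l=\ell(a,s)<a$. The intervals $[-l,l]$ and $[-a-s,a-s]$ have equal standard normal probability, and $-a-s<-l$. Hence $a-s\le l$.

The difference $k$ of their indicators is therefore nonpositive to the left of $-l$ and nonnegative to the right. It also satisfies $\int k\varphi=0$, where $\varphi$ is the standard normal density. The ratio $R(v)=\varphi(v-u)/\varphi(v)$ is nondecreasing, so

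$$
F(u,l)-F(u+s,a)=\int k(v)\{R(v)-R(-l)\}\varphi(v)\,dv\ge0 .
$$

*Step 3: proof of (A.7).* By symmetry assume $b_+\le b_-$, and put $Y=\min(G_+,b_+)$. Given $G_\pm$, the conditional probability of the event on the left of (A.7) is

$$
F\{Y-\min(G_-,b_-),\ \ell(a,S)\}.
$$

This is at least $F(Y-G_-,a)$. If $G_-\le b_-$, then $S=0$ and the two are equal. Otherwise, apply (A.8) with $u=b_--Y\ge0$ and $s=G_--b_-\ge S$, and use $\ell(a,S)\ge\ell(a,s)$.

Taking expectations shows that the left side of (A.7) is at least $\Pr(|G_0-G_-+Y|\le a)$. The variable $G_0-G_-$ is centered normal and independent of $G_+$, and $\Pr(|G_0-G_-+u|\le a)$ decreases in $|u|$. Since $b_+\ge0$, we have $|Y|\le|G_+|$. This proves (A.7).

*Step 4: part (iii).* Since $\bar d_j^++\bar d_j^-=(B_j+\phi_nv_j)/\sqrt n$, the assumption $\xi_n=o(\sqrt n)$ gives $b_+=b_-=0$. The variables $\min(G_\pm,0)$ are independent and identically distributed, each with variance $(\Delta/2)\{1/2-1/(2\pi)\}$. The mean and variance of $X$ now follow from (A.6).

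Finally, the ratio of lengths converges in distribution to $\ell(a,S)/a$, with $a=z_\alpha(1+\Delta)^{1/2}$. This is less than one exactly when $G_+>0$ and $G_->0$, an event of probability $1/4$. ∎

## References

Armstrong, T. B., and Kolesár, M. (2018), "Optimal Inference in a Class of Regression Models," *Econometrica*, 86, 655–683.

Armstrong, T. B., Kolesár, M., and Kwon, S. (2020), "Bias-Aware Inference in Regularized Regression Models," arXiv:2012.14823.

Belloni, A., Chernozhukov, V., and Hansen, C. (2014), "Inference on Treatment Effects After Selection Among High-Dimensional Controls," *Review of Economic Studies*, 81, 608–650.

Brown, L. D. (1990), "An Ancillarity Paradox Which Appears in Multiple Linear Regression," *The Annals of Statistics*, 18, 471–493.

Cai, T. T., and Low, M. G. (2004), "An Adaptation Theory for Nonparametric Confidence Intervals," *The Annals of Statistics*, 32, 1805–1840.

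Cohen, A. (1972), "Improved Confidence Intervals for the Variance of a Normal Distribution," *Journal of the American Statistical Association*, 67, 382–387.

de Jong, P. (1987), "A Central Limit Theorem for Generalized Quadratic Forms," *Probability Theory and Related Fields*, 75, 261–277.

Hansen, B. E. (2007), "Least Squares Model Averaging," *Econometrica*, 75, 1175–1189.

Hjort, N. L., and Claeskens, G. (2003), "Frequentist Model Average Estimators," *Journal of the American Statistical Association*, 98, 879–899.

Kabaila, P., and Leeb, H. (2006), "On the Large-Sample Minimal Coverage Probability of Confidence Intervals After Model Selection," *Journal of the American Statistical Association*, 101, 619–629.

Ketz, P., and McCloskey, A. (2021), "Short and Simple Confidence Intervals When the Directions of Some Effects Are Known," arXiv:2109.08222.

Kolesár, M., Müller, U. K., and Roelsgaard, S. T. (2023), "The Fragility of Sparsity," arXiv:2311.02299.

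Leeb, H., and Pötscher, B. M. (2008), "Sparse Estimators and the Oracle Property, or the Return of Hodges' Estimator," *Journal of Econometrics*, 142, 201–211.

Lehmann, E. L., and Romano, J. P. (2005), *Testing Statistical Hypotheses* (3rd ed.), New York: Springer.

Li, C., and Müller, U. K. (2021), "Linear Regression With Many Controls of Limited Explanatory Power," *Quantitative Economics*, 12, 405–442.

Liu, L., Mukherjee, R., and Robins, J. M. (2020), "On Nearly Assumption-Free Tests of Nominal Confidence Interval Coverage for Causal Parameters Estimated by Machine Learning," *Statistical Science*, 35, 518–539.

Peng, J., Li, Y., and Yang, Y. (2025), "On Optimality of Mallows Model Averaging," *Journal of the American Statistical Association*, 120, 1152–1163.

Pitman, E. J. G. (1939), "A Note on Normal Correlation," *Biometrika*, 31, 9–12.

Sengupta, S., and Janson, L. (2024), "The ℓ-Test: Leveraging Sparsity in the Gaussian Linear Model for Improved Inference," arXiv:2406.18390.

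Spiess, J. (2017), "Unbiased Shrinkage Estimation," arXiv:1708.06436.

Stein, C. (1964), "Inadmissibility of the Usual Estimator for the Variance of a Normal Distribution With Unknown Mean," *Annals of the Institute of Statistical Mathematics*, 16, 155–160.

Zhang, X., and Liu, C.-A. (2019), "Inference After Model Averaging in Linear Regression Models," *Econometric Theory*, 35, 816–841.

Zhang, X., Zou, G., Liang, H., and Carroll, R. J. (2020), "Parsimonious Model Averaging With a Diverging Number of Parameters," *Journal of the American Statistical Association*, 115, 972–984.
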